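\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,enumitem}
\usepackage[margin=1in]{geometry}

\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Stability Threshold of Distributed Scheduling\\ in Transactional Memory, and Its Cost in Queue Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider deterministic scheduling of adversarially generated transactions in a synchronous system of $n$ processors and $m$ shared objects.
A transaction accesses at most $k$ objects, and the only feedback a processor receives is whether its own invocations commit or abort.
Busch, Chlebus, Kowalski and Poudel gave a distributed scheduler for generation rates below $\max\{\frac{1}{6k},\frac{1}{6\lceil\sqrt m\rceil}\}$, with a bound on queues that is exponential in~$k$.
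We determine the stability threshold for all $n$, $m$ and $k$.
It equals $1/\gamma$, where $\gamma$ is the integrality gap of a hypergraph matching problem.
For every $\eps>0$, there is a distributed scheduler that is stable at all rates up to $(1-\eps)/\gamma$, whatever the burstiness.
Above $1/\gamma$, even centralized schedulers are unstable once the burstiness component is at least $n+m$.
The number $\gamma$ is at most $r=\min\{n,k,\lceil\sqrt m\rceil\}$, it equals $r$ if $r$ is a prime power with $r^2\le m$, and $\gamma/r\to1$ as $r\to\infty$.
We also show that exponential queues cannot be avoided.
Let $\kappa=\min\{k,m^{1/3},n^{1/2}\}$ be sufficiently large.
At some rate $O(\log\kappa/\kappa^2)$, with burstiness $O(\kappa)$, every deterministic distributed scheduler can be forced to hold $2^{\Omega(\kappa)}$ transactions.
In contrast, polynomial queues and latency are achievable at rate $\Omega(1/(\kappa^2\log^2(2nm)))$.
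Local computation is unrestricted throughout.

\medskip\noindent
\textbf{Key words:}
Transactional memory, adversarial queuing, distributed scheduling, stability threshold, queue size, latency.
\end{abstract}

\section{Introduction}

We ask how much load a transactional memory can sustain when its processors have no coordinator, and how long its queues must be under such load.
The setting is the adversarial model of Busch, Chlebus, Kowalski and Poudel~\cite{BCKP}.
Transactions keep arriving at $n$ processors, and each needs exclusive access to at most $k$ out of $m$ objects for one round.
In any $t$ consecutive rounds, at most $\rho t+b$ new transactions involve any one object or processor.
A scheduler is stable if the number of pending transactions stays bounded.

A distributed scheduler faces two obstacles.
The first is combinatorial: transactions may conflict pairwise although no object is used often.
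The second is lack of information.
A processor learns about the others only by invoking a transaction and seeing whether it aborts, and a transaction that commits cannot be used for this purpose again.

Let $P=\sum_{i=1}^k\binom mi$ be the number of sets of objects that a transaction may access.
The distributed scheduler of~\cite{BCKP} is stable for $\rho<\max\{\frac1{6k},\frac1{6\lceil\sqrt m\rceil}\}$, assuming that $k\le m/2$ and the system is large enough relative to $\rho$.
Its analysis bounds the number of pending transactions by $2bn^5m^3P$ and latency by $12bn^5m^2P\min\{k,\lceil\sqrt m\rceil\}$.
The impossibility result in that paper applies to rates about twelve times higher.
This leaves open what the best rate is, whether coordination improves it, and whether the exponential factor~$P$ is needed.

\paragraph{The contributions.}
All our schedulers are deterministic. We use the notation
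\[
r=\min\{n,k,\lceil\sqrt m\rceil\},\qquad
\kappa=\min\{k,m^{1/3},n^{1/2}\},\qquad
\mu=\min\{n,m\}.
\]

The main result is the exact stability threshold.
In Section~\ref{sec:prelim} we define a number $\gamma=\gamma(n,m,k)\le r$.
For every fixed $\eps>0$, we give a distributed scheduler that is stable for all $\rho\le(1-\eps)/\gamma$ and all~$b$ (Theorem~\ref{thm:main}).
It is given $\eps$ but knows neither $\rho$ nor $b$.
It keeps $O(n^5m^2P+n^4b)$ transactions pending and has latency $O(\gamma(n^5m^2P+n^4b))$, so neither bound exceeds that of~\cite{BCKP} by more than a constant factor.
If $\rho>1/\gamma$ and $b\ge n+m$, then no scheduler is stable, even a centralized one (Theorem~\ref{thm:rate}).
In particular, the constant $6$ of~\cite{BCKP} can be replaced by any constant greater than~$1$, and in general by no constant less than~$1$.
We leave the single rate $\rho=1/\gamma$ undecided.

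The second result is that an exponential factor is necessary (Theorem~\ref{thm:queue} and Corollary~\ref{cor:queue}).
Suppose that $n\ge m\ge k^4$ and $k$ exceeds an absolute constant.
Then every deterministic distributed scheduler needs queues of size $P^{\Omega(1)}$ already at a rate $O(1/k^2)$, against an adversary with $b=m$.
For general parameters with $\kappa$ large, queues of size $2^{\Omega(\kappa)}$ are needed at a rate $O(\log\kappa/\kappa^2)$ with $b=O(\kappa)$.
These bounds make no computational assumptions, but they do use determinism and the restriction of feedback to commits and aborts.

The third result nearly matches the second.
We give a distributed scheduler whose queues and latency are polynomial in $n$ and $m$, and linear in $b$, for rates up to $\Omega(1/(\kappa^2\log^2(2nm)))$ (Theorem~\ref{thm:short}).
So, up to factors polylogarithmic in $nm$, the highest rate compatible with polynomial queues is $1/\min\{k^2,m^{2/3},n\}$, whereas stability alone extends to $1/\min\{k,m^{1/2},n\}$.

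For completeness, we also settle the constant for centralized schedulers in the queue-free model, where the argument is much simpler (Theorems~\ref{thm:rate} and~\ref{thm:central}).
Table~\ref{tab:results} collects the bounds.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
Scheduler & Achieved in \cite{BCKP} & Achieved here & Limit shown here\\
\hline\hline
centralized, queue-free & $\frac{1}{4\min\{k,\lceil\sqrt m\rceil\}}$ & below $\frac1{\min\{k,\sqrt m\}}$ & $\frac{1+o(1)}{\min\{k,\sqrt m\}}$\\
\hline
distributed & below $\frac{1}{6\min\{k,\lceil\sqrt m\rceil\}}$ & below $\frac1\gamma$ & $\frac1\gamma=\frac{1+o(1)}{r}$\\
\hline
distributed, polynomial queues & --- & $\Omega\bigl(\frac{1}{\kappa^2\log^2(2nm)}\bigr)$ & $O\bigl(\frac{\log\kappa}{\kappa^2}\bigr)$\\
\hline
\end{tabular}
\caption{\label{tab:results}
Generation rates for deterministic schedulers.
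The limits hold for sufficiently large $b$, and $o(1)$ refers to a growing denominator.
The last limit assumes $\kappa/\log(2nm)\to\infty$.}
\end{table}

\paragraph{Related work.}
Adversarial queuing originates with Borodin et al.~\cite{Borodin} and Andrews et al.~\cite{Andrews}.
Chlebus et al.~\cite{CKR} studied the maximum throughput of deterministic algorithms on a multiple access channel in this framework.
To our knowledge, the bounds of~\cite{BCKP} are the best previously known for transactional memory.
Adhikari et al.~\cite{ABK24,ABK25} carried the model over to $s$ blockchain shards that exchange messages.
Their single-leader schedulers handle rates of about $1/\min\{k,\sqrt s\}$ divided by $18$ and by $16$, respectively.
We take four ideas from~\cite{BCKP}: sending a bit by causing an abort, epochs of three phases, a gadget of pairwise colliding transactions, and the split into heavy and light transactions.

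Describing capacity by convex combinations of feasible schedules goes back to Tassiulas and Ephremides~\cite{TE}.
Kesselheim~\cite{Kess} turned algorithms for static instances into stable protocols for wireless networks.
Shah et al.~\cite{STT} showed, under complexity assumptions, that efficient computation, high throughput and low delay are incompatible in general networks.
The obstacle in our lower bound on queues is communication rather than computation.
Its proof uses the rectangles of communication complexity~\cite{KN}, and fixes likely objects in a manner reminiscent of lifting arguments~\cite{GPW}.

The estimates of $\gamma$ are essentially known, and we include proofs for the reader's convenience.
F\"uredi et al.~\cite{FKS} bounded the integrality gap of hypergraph matching.
The bound $\gamma\le k$ is due to Parekh and Pritchard~\cite{PP}, extending Chan and Lau~\cite{CL}.
The example showing its tightness is the classical truncated projective plane; see~\cite{PP}.
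Greedy bounds in terms of $\sqrt m$ are standard in set packing~\cite{HKT}.
We also use rounding in the style of Beck and Fiala~\cite{BF}, and random schedules in the style of Koml\'os and Greenberg~\cite{KG}.

\section{Technical Preliminaries}
\label{sec:prelim}

Time proceeds in synchronous rounds.
The \emph{type} of a transaction is the nonempty set of objects it accesses.
The size of the type is the transaction's \emph{weight}, and is at most $k$, where $k\le m$.
Two transactions \emph{collide} if their types intersect.

\paragraph{Scheduling transactions.}
A transaction may be invoked in any round after the one in which it is generated.
It commits, or is \emph{executed}, if it collides with no other transaction invoked in that round.
Otherwise it aborts and remains pending.

In the \emph{queue-based} model, which is our default, each transaction belongs to one of the processors $1,\dots,n$.
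A processor invokes at most one transaction per round.
In the \emph{queue-free} model there are no processors.
A \emph{centralized} scheduler sees all pending transactions.
Under a \emph{distributed} scheduler, a processor knows $n$, $m$, $k$, its name, the round number, the transactions it has received, and which of its invocations committed.
It has no other information about the execution.
Local computation and memory are unrestricted.

\paragraph{Adversaries.}
Objects and processors are jointly called \emph{resources}.
A transaction \emph{uses} its objects and its processor.
An adversary of type $(\rho,b)$ has rate $0<\rho\le1$ and an integer burstiness component $b\ge1$.
In any $t$ consecutive rounds, it generates at most $\rho t+b$ transactions that use any given resource.
The \emph{load} of a set of transactions is the largest number of its members that use one resource.

\paragraph{Performance metrics.}
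A scheduler is \emph{stable} against an adversary if the number of pending transactions is bounded in every execution.
Its \emph{latency} is the longest time from the generation of a transaction to its execution.

\paragraph{Fractional schedules.}
A \emph{class} is a set of resources made of one processor and one type, so there are $nP$ classes.
A \emph{matching} is a set of pairwise disjoint classes.
The transactions executed in a round have distinct classes, which form a matching.
For a nonnegative vector $x$ indexed by classes, define
\[
\Delta(x)=\max_u\sum_{e\ni u}x_e,\qquad
\chi(x)=\min\Bigl\{\sum_{\mathcal M}z_{\mathcal M}\ :\ z\ge0,\ \sum_{\mathcal M\ni e}z_{\mathcal M}\ge x_e\text{ for all classes }e\Bigr\},
\]
where $u$ ranges over resources and $\mathcal M$ over matchings.
The function $\chi$ is monotone, subadditive and positively homogeneous.
Let
\[
\gamma=\max\{\chi(x): x\ge0,\ \Delta(x)\le1\}.
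\]
By linear programming duality, $\gamma$ is the integrality gap of weighted matching in the hypergraph of classes.
Since $\chi$ is convex, the maximum is attained at a vertex $x^*$ of the polytope.
The classes in the support of $x^*$ have linearly independent incidence vectors, for otherwise $x^*$ could be moved in both directions along a dependence.
In particular, there are at most $n+m$ of them.

\begin{proposition}
\label{prop:schedule}
Any set of transactions of load at most $D$ can be executed without aborts in $\lfloor\gamma D\rfloor+nP$ rounds, by a schedule that depends only on the number of transactions in each class.
\end{proposition}

\begin{proof}
Let $x$ count the transactions in each class, so that $\chi(x)\le\gamma D$.
The program defining $\chi(x)$ has $nP$ covering constraints, and hence an optimal solution $z$ with at most $nP$ positive coordinates.
Give $\lceil z_{\mathcal M}\rceil$ rounds to each matching $\mathcal M$.
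\end{proof}

\begin{proposition}
\label{prop:gamma}
We have $1\le\gamma\le r$, and $\gamma\ge\min\{n,q\}$ for every prime power $q\le\min\{k,\sqrt m\}$.
Consequently, $\gamma=r$ if $r$ is a prime power with $r^2\le m$, and $\gamma/r\to1$ as $r\to\infty$.
\end{proposition}

\begin{proof}
Write $x=x^*$.
Suppose that the support of $x$ is ordered so that, for every class $e$, the values of $x$ on $e$ and on the earlier classes meeting $e$ sum to at most $p$.
We can then assign to each class $e$ in turn a finite union of subintervals of $[0,p)$ of total length $x_e$, avoiding the sets assigned to earlier classes that meet~$e$.
The classes covering any one point form a matching, so $\chi(x)\le p$.
We find such an order for each of the three terms in~$r$.

For $p=n$ any order works, because $\sum_ex_e\le n$.

For $p=\lceil\sqrt m\rceil$, order the classes by nonincreasing weight.
If $e$ has fewer than $p$ objects, then it has at most $p$ resources, each contributing at most $1$ to the sum.
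Otherwise $e$ and all earlier classes have at least $p$ objects each, so their values sum to at most $m/p\le p$.

For $p=k$ we follow~\cite{CL,PP}.
Let $F$ be a nonempty subset of the support, and let $V$ be the set of resources occurring in $F$.
By independence, $|F|\le|V|$.
Suppose that each resource in $V$ lies in at least $k+1$ classes of $F$.
Counting incidences shows that $|F|=|V|$ and that all classes in $F$ have exactly $k$ objects.
Their incidence vectors are then orthogonal to the vector equal to $k$ on processors and $-1$ on objects, which gives $|F|<|V|$, a contradiction.
Hence some $u\in V$ lies in at most $k$ classes of $F$.
Among these, let $e$ have the largest value.
The classes of $F$ containing $u$ have total value at most $kx_e$.
Each of the at most $k$ other resources of $e$ adds at most $1-x_e$, so the sum is at most~$k$.
Place $e$ last and repeat with $F\setminus\{e\}$.

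A single class shows that $\gamma\ge1$.
Next, identify $q^2$ objects with the points of the plane $\mathbb F_q^2$, and give distinct slopes to $\min\{n,q\}$ processors.
Assign the value $1/q$ to every class made of such a processor and a line of its slope.
This vector has $\Delta\le1$.
Any two of these classes share a processor or a point, so $\chi$ equals the total value $\min\{n,q\}$.
For the asymptotic statement, take the largest prime $q\le r-1$ and apply the prime number theorem.
\end{proof}

\section{Lower Bounds}

We first bound the rate of any stable scheduler, and then the queues of distributed schedulers at much lower rates.

\paragraph{Generation rates.}
The following bound needs some burstiness.
Indeed, if $b=1$ and $\rho<1$, then the transactions generated in a round use disjoint resources and can all be executed in the next round.

\begin{theorem}
\label{thm:rate}
In the queue-based model, no scheduler is stable if $\rho>1/\gamma$ and $b\ge n+m$.
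In the queue-free model, no scheduler is stable if $\rho>1/q$ and $b\ge q$, where $q$ is a prime power with $q+1\le k$ and $q^2+q\le m$.
\end{theorem}

\begin{proof}
Take $x$ with $\Delta(x)\le1$ and $\rho\chi(x)>1$, such that each resource lies in at most $b$ classes of its support.
The adversary generates $\lfloor\rho x_et\rfloor$ transactions of class $e$ during the first $t$ rounds, for all $e$ and $t$.
In any $t$ consecutive rounds, a class in the support receives at most $\rho x_et+1$ transactions, so the adversary is of type $(\rho,b)$.

Let $y$ count, by class, the transactions executed by round $t$.
Then $\chi(y)\le t$.
If $Q$ transactions are pending at that time, monotonicity and subadditivity give
\[
\rho t\chi(x)\le t+Q+nP.
\]
Therefore $Q$ grows without bound.

The first claim follows by taking $x=x^*$.
For the second, take the vector built from $\mathbb F_q^2$ in Proposition~\ref{prop:gamma}, with $q$ processors, and replace these processors by $q$ further objects.
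Each resource lies in $q$ classes of its support, and $\chi(x)=q$.
\end{proof}

\paragraph{Queue sizes.}
The adversary will keep a large family of generation patterns open, and narrow it down in each round so that almost all invocations abort.
Forcing an abort will cost logarithmically many bits of its freedom, while each transaction supplies many more.

Fix a deterministic distributed scheduler, and integers $h\ge1$ and $s\ge8$ such that
\begin{equation}
\label{eq:sizes}
k\ge2h,\qquad n\ge sh^2,\qquad m\ge2sh^3,\qquad b\ge2sh.
\end{equation}
Put $g=sh$ and $M=gh$.
Form $g$ \emph{groups} of $h$ processors each.
Every pair of processors in the same group gets its own \emph{link} object, as in the gadget of~\cite{BCKP}.
We also form $h$ \emph{columns} of $M$ objects each.
This requires $g\binom h2+hM\le2sh^3$ objects.
Each transaction will access all $h-1$ links of its processor and one object from each column.
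Thus a group can commit a transaction in a round only if exactly one of its processors invokes one.

Let $\tau=\lceil2/\rho\rceil\le3/\rho$.
Every processor in a group receives one transaction in each of the rounds $1,1+\tau,1+2\tau,\ldots$
Divide time into \emph{frames} of $g\tau$ rounds, so that a group receives $M$ transactions per frame.
Generation lasts for $F=\lfloor s^{h/4}/M\rfloor$ frames; assume for now that $F\ge1$.
It takes $T=Fg\tau$ rounds, and each group receives $N=FM$ transactions, where $s^{h/4}/2\le N\le s^{h/4}$.

An \emph{input} of a group specifies, for every frame and every column, a bijection from the group's $M$ transactions in that frame to the objects of that column.
Let $\Omega$ be the set of inputs.
Every choice of inputs for the $g$ groups is available to an adversary of type $(\rho,b)$.
Indeed, in $t$ consecutive rounds, a link or a processor is used at most $2(t/\tau+1)\le\rho t+2$ times.
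These rounds meet at most $t/(g\tau)+2$ frames, and a column object is used $g$ times per frame, so at most $\rho t+2g$ times in all.

\begin{lemma}
\label{lem:count}
Let $H_1,\dots,H_E$ be sets of column objects, each of size at most $hM/s$.
Consider the inputs in which there are distinct transactions $a_1,\dots,a_E$ such that all column objects of $a_i$ lie in $H_i$, for every~$i$.
They form at most a fraction $s^{-hE/4}$ of~$\Omega$.
\end{lemma}

\begin{proof}
There are at most $N^E$ choices of the transactions.
By the inequality of arithmetic and geometric means, there are at most $(M/s)^h$ ways to choose one object of $H_i$ from each column.

In a uniformly random input, the bijections are independent and uniform.
One of them takes prescribed values at $j$ given arguments with probability at most
\[
(M-j)!/M!\le(M!)^{-j/M}\le(\mathrm e/M)^j.
\]
Altogether $hE$ values are prescribed, so the fraction is at most $\bigl(N(\mathrm e/s)^h\bigr)^E$.
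Finally, $N\le s^{h/4}$, and $\mathrm e/s\le s^{-1/2}$ because $s\ge8$.
\end{proof}

\begin{lemma}
\label{lem:rectangle}
There are sets $\Omega_1,\dots,\Omega_g\subseteq\Omega$ with
\[
\prod_{i=1}^g\frac{|\Omega_i|}{|\Omega|}\ge(4hM)^{-2gT},
\]
and for every round $t\le T$ there are a set $C_t$ of groups and pairwise disjoint sets $H_{t,i}$ of column objects, for $i\in C_t$, with the following property.
For all inputs in $\Omega_1\times\dots\times\Omega_g$, group $i$ commits a transaction in round $t$ if and only if $i\in C_t$, and the column objects of that transaction lie in~$H_{t,i}$.
\end{lemma}

\begin{proof}
Start with $\Omega_i=\Omega$ and shrink these sets round by round.
Suppose that rounds $1,\dots,t-1$ have been handled.
In such a round $t'$, if $i\in C_{t'}$ then group $i$ made a single invocation and it committed; otherwise all its invocations aborted.
By induction on rounds, an input $\alpha\in\Omega_i$ therefore determines all feedback received so far by group~$i$.
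Hence it also determines the group's invocations in round $t$, independently of the inputs of the other groups.
Let $U_i(\alpha)$ be the set of column objects accessed by these invocations.
We proceed in three steps.

First, split each $\Omega_i$ according to whether exactly one processor of the group invokes a transaction, and keep the larger part.
Call the group a \emph{candidate} if the part with exactly one invocation was kept.

Second, say that a column object $o$ is \emph{likely} for group $i$ if $o\in U_i(\alpha)$ for at least a fraction $1/(2hM)$ of the current set $\Omega_i$.
Repeat the following for as long as possible.
Choose a candidate $i$, any group $j\ne i$, and an object $o$ that is likely for both.
Restrict $\Omega_i$ and $\Omega_j$ to the inputs for which $o$ is accessed.
The invocation of group $i$ now certainly aborts, and $i$ ceases to be a candidate.
There are at most $g$ repetitions.

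Third, let $C_t$ be the set of remaining candidates.
For every group $i$, let $H_{t,i}$ be the set of objects that are now likely for it.
Remove from $\Omega_i$ the inputs with $U_i(\alpha)\not\subseteq H_{t,i}$.
There are $hM$ column objects, so at most half of $\Omega_i$ is removed.

If $i\in C_t$, then $H_{t,i}$ is disjoint from $H_{t,j}$ for all $j\ne i$, since the second step has terminated.
So the single invocation of group $i$ commits.
No other group commits anything: it makes no invocation, or its invocations collide at links, or it was blocked in the second step.
These facts survive later restrictions.
The three steps multiply $\prod_i|\Omega_i|$ by at least $2^{-g}(2hM)^{-2g}2^{-g}=(4hM)^{-2g}$.
\end{proof}

\begin{theorem}
\label{thm:queue}
Let integers $h\ge1$ and $s\ge8$ satisfy~\eqref{eq:sizes}, and let $\lambda=\ln(sh)/\ln s$.
If $\rho\ge150\lambda/h^2$, then every deterministic distributed scheduler has an execution against an adversary of type $(\rho,b)$ in which at least $s^{h/4}$ transactions are pending at some round.
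This holds even if the scheduler knows $\rho$ and~$b$.
\end{theorem}

\begin{proof}
If $F=0$, then the first round of a single frame already generates $M>s^{h/4}$ transactions.
Otherwise, apply Lemma~\ref{lem:rectangle} and use any inputs from $\Omega_1\times\dots\times\Omega_g$.

In each round $t$, at most $s$ of the disjoint sets $H_{t,i}$ with $i\in C_t$ have size greater than $hM/s$.
Let $E_i$ be the number of rounds $t$ with $i\in C_t$ and $|H_{t,i}|\le hM/s$.
Transactions committed in different rounds are distinct, so Lemma~\ref{lem:count} gives $|\Omega_i|/|\Omega|\le s^{-hE_i/4}$.
Comparing this with Lemma~\ref{lem:rectangle}, we obtain
\[
\sum_{i=1}^gE_i\le\frac{8gT\ln(4hM)}{h\ln s}=8sT\,\frac{\ln(4sh^3)}{\ln s}\le24\lambda sT.
\]
Thus at most $25\lambda sT$ transactions are executed in $T$ rounds.
The number generated is
\[
gN=MT/\tau\ge sh^2\rho T/3\ge50\lambda sT.
\]
At least $gN/2\ge s^{h/4}$ transactions remain pending.
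\end{proof}

\begin{corollary}
\label{cor:queue}
There is an absolute constant $C$ such that the following hold for every deterministic distributed scheduler.
\begin{enumerate}[nosep,label=(\roman*)]
\item If $\kappa\ge8$, $\rho\ge C\log\kappa/\kappa^2$ and $b\ge6\kappa$, then the adversary can force $2^{\Omega(\kappa)}$ pending transactions.
\item If $k\ge8$, $\mu\ge k^4$, $\rho\ge C/k^2$ and $b\ge\mu$, then it can force $\mu^{\Omega(k)}$ pending transactions. For $n\ge m$, this number is $P^{\Omega(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $s=8$ and $h=\lfloor\kappa/3\rfloor$.
For (ii), take $s=\lfloor\mu/k^3\rfloor$ and $h=\lfloor k/2\rfloor$.
Then $s\ge k$, so $\lambda\le2$.
Moreover, $s^2\ge2s\ge\mu^{1/4}$ and $P\le m^k$.
\end{proof}

\section{A Centralized Scheduler}

This section concerns the queue-free model.
Put $r_0=\min\{k,\sqrt m\}$.

Algorithm \textsc{Heaviest-First} works in epochs.
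At the start of an epoch, it sorts the pending transactions by nonincreasing weight.
It gives each one in turn the earliest round of the epoch not given to a colliding transaction.
The epoch ends with the last round assigned, or after one round if nothing was pending.

\begin{theorem}
\label{thm:central}
If $\rho<1/r_0$, then \textsc{Heaviest-First} keeps at most $2mb/(1-\rho r_0)$ transactions pending and has latency at most $2r_0b/(1-\rho r_0)$.
\end{theorem}

\begin{proof}
Suppose that an epoch starts with load $D$, and consider a transaction of weight $j$.
At most $jD$ transactions, including itself, access its objects, and at most $mD/j$ transactions have weight at least $j$.
The number of its round within the epoch is therefore at most $D\min\{j,m/j\}\le r_0D$.

Let $\Lambda=r_0b/(1-\rho r_0)\ge1$.
An epoch of length at most $\Lambda$ is followed by one of length at most $r_0(\rho\Lambda+b)=\Lambda$, so no epoch is longer than $\Lambda$.
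Every pending transaction was generated in the current or the previous epoch.
Hence latency is at most $2\Lambda$, and at most $m(2\rho\Lambda+b)\le2mb/(1-\rho r_0)$ transactions are pending.
\end{proof}

Theorem~\ref{thm:rate}, applied with the largest prime $q\le r_0-1$, shows that this range of rates is optimal up to a factor that tends to $1$ as $r_0\to\infty$.

\section{A Distributed Scheduler}
\label{sec:distributed}

We return to the queue-based model.
Fix $0<\eps<1$.
Constants hidden by asymptotic notation in this section depend only on~$\eps$.

In every epoch, each processor offers a small fraction of its queue for execution, and processors that compete for objects agree on a schedule for their offers.
The right fraction depends on $b$, which is unknown and may be too large to transmit within an epoch.
The processors will find a common fraction by exchanging only one additional bit in each direction per pair and epoch.
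We describe the scheduler in terms of a subroutine, so that it can be reused in Section~\ref{sec:short}.

\paragraph{Batch procedures.}
A \emph{batch procedure} has a parameter $K$ with $1\le K\le2^m$, and is defined for every integer capacity $D\ge1$.
Each processor has a set of its transactions, called its \emph{offer}, which it describes by a \emph{summary} made of $K$ integers between $0$ and $D+1$.
Two conditions must hold for every set $G$ of processors.
\begin{enumerate}[nosep,label=(B\arabic*)]
\item The summaries of the members of $G$ determine whether the union of their offers has load at most~$D$.
\item Suppose that it does, that the members know these summaries, and that no other processor accesses the objects of these offers.
Then the members can execute all offered transactions that are still pending in $X=X(D)$ rounds, without invoking any other transactions.
\end{enumerate}
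Given a batch procedure, define
\[
J=nm+2\mu n^2(Kw+n+1),\qquad D=\lceil8nJ/\eps\rceil,\qquad L=2nJ+X,\qquad Z=nmJ,
\]
where $w$ is the least positive integer for which these formulas give $2^w>D+1$.
A summary then fits in $Kw$ bits.
Since $D$ grows linearly with $w$, we have $w=O(\log(2nmK))=O(m+\log n)$.
It follows that $\mu w=O(nm)$, and so
\begin{equation}
\label{eq:J}
J=O(n^3mK).
\end{equation}

\paragraph{Offers.}
Time is divided into epochs of $L$ rounds.
An object is \emph{popular} at a processor during an epoch if at least $J$ transactions pending there at the start of the epoch access it.
A transaction pending at the start of the epoch is \emph{ready} if all its objects are popular at its processor.
At most $mJ$ such transactions per processor fail to be ready, and so at most $Z$ in total.
Offers are chosen among ready transactions by means of the next lemma, in which $A_u$ denotes the set of members of $A$ that use resource~$u$.

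\begin{lemma}
\label{lem:round}
For any set $A$ of transactions at one processor and any $\theta\in[0,1]$, there is $A'\subseteq A$ such that
$\theta|A_u|-(m+1)\le|A'_u|\le\theta|A_u|$ for every resource~$u$.
\end{lemma}

\begin{proof}
Consider the vectors $z\in[0,1]^A$ with $\sum_{a\in A_u}z_a=\theta|A_u|$ for all $u$.
They form a nonempty polytope with at most $m+1$ nontrivial equations.
A vertex of it has at most $m+1$ fractional coordinates.
Let $A'$ consist of the transactions whose coordinates equal~$1$.
\end{proof}

Every unordered pair of processors $u,v$, allowing $u=v$, has a counter $c_{uv}$, initially zero.
Both processors keep a copy of it.
The \emph{level} of $v$ is $\ell_v=\max_uc_{uv}$.
Processor $v$ chooses its offer with $\theta=1/(m2^{\ell_v})$.
It also prepares one \emph{flag} for each processor $u$, which is raised if $\ell_v>c_{uv}$.
The \emph{report} of $v$ consists of a leading bit $1$, its summary, and its $n$ flags.

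Two processors are \emph{neighbors} in an epoch if some object is popular at both.
A \emph{component} is a connected component of the resulting graph.
Offers in different components access disjoint sets of objects.
A component is \emph{overloaded} if the union of its offers has load greater than~$D$.
The algorithm, called \textsc{Paced-Scheduler}, is given in Figure~\ref{fig:paced}.

\begin{figure}[t]
\hrule\medskip
\noindent\texttt{Algorithm} \textsc{Paced-Scheduler}
\medskip\hrule\medskip
\noindent
At the start of the epoch, choose the offer and prepare the report.

\medskip\noindent
\texttt{Phase 1} ($nJ$ rounds): learn all reports in the component $G$ of $v$, as in Lemma~\ref{lem:comm}.

\medskip\noindent
\texttt{Phase 2} ($X$ rounds):
\begin{itemize}[nosep]
\item[] \texttt{if} $G$ is not overloaded \texttt{then} run the batch procedure with the members of $G$;
\item[] \texttt{else} invoke nothing, and update the counters as follows:
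\begin{itemize}[nosep]
\item[(a)] \texttt{if} some member of $G$ raised its flag for a member of $G$ \texttt{then} add $1$ to each $c_{uv}$ such that $u\in G$ and at least one of $u,v$ raised its flag for the other;
\item[(b)] \texttt{else} add $1$ to $c_{uv}$ for every $u\in G$.
\end{itemize}
\end{itemize}

\medskip\noindent
\texttt{Phase 3} ($nJ$ rounds): in each of the $J$ rounds reserved for $v$, invoke the oldest pending transaction, if there is one.
\medskip\hrule
\caption{\label{fig:paced}
One epoch at processor $v$.
Ties in the age of transactions are broken in a fixed way.}
\end{figure}

\begin{lemma}
\label{lem:comm}
Within $nJ$ rounds, every processor can learn the members of its component and their reports.
\end{lemma}

\begin{proof}
Each round is reserved for two processors, while all others pause.

First, reserve one round for each pair of distinct processors and each object $o$.
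Each of the two invokes a transaction accessing $o$ if $o$ is popular at it.
If $o$ is popular at both, then both abort; otherwise nothing aborts.
So every processor learns its neighbors, and each two neighbors can agree on the first object that is popular at both.

Neighbors use this object to send bits as in~\cite{BCKP}.
The receiver invokes a transaction accessing it, and the sender does so if and only if the bit is $1$.
The receiver reads an abort as $1$ and a commit as $0$.

Each processor keeps a table of $n$ rows of $Kw+n+1$ bits.
Initially its own row holds its report and the other rows are zero.
In a \emph{pass}, every ordered pair of distinct processors gets $n(Kw+n+1)$ rounds.
If they are neighbors, the first sends its table to the second, which takes the bitwise OR with its own.
We perform $\mu$ passes.
This suffices because a shortest path has at most $\mu$ edges.
Indeed, it has fewer than $n$ edges, and no object can account for two of them, since the processors at which an object is popular form a clique.

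The number of rounds is at most $n^2m+\mu n^3(Kw+n+1)\le nJ$.
A processor takes part in at most $nm+2\mu n^2(Kw+n+1)=J$ of them.
Hence it always has a pending transaction accessing a popular object when it needs one.
\end{proof}

By Lemma~\ref{lem:comm} and (B1), the members of a component make the same decisions in Phase~2, so the two copies of each counter always agree.
Call an epoch \emph{bad} if some component is overloaded.
By (B2), all offers are executed in an epoch that is not bad.
The counters have three further properties.
\begin{itemize}[nosep]
\item Some counter increases in every bad epoch.
\item Rule (a) does not increase the maximum of all counters, since a counter it increments was below the level of one of its owners.
\item Rule (b) applies only if $\ell_u=c_{uv}=\ell_v$ for all $u,v\in G$.
\end{itemize}

For the analysis, let $\ell^*$ be the least nonnegative integer such that, with $W=m2^{\ell^*}$ and $B=n^2\ell^*$,
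\begin{equation}
\label{eq:level}
\tfrac{\eps}{2}DW\ge Z+b+DB.
\end{equation}

\begin{lemma}[\rm Epoch invariant]
\label{lem:invariant}
Suppose that $\rho X\le(1-\eps)D+nJ$.
Then, at the start of every epoch, all counters are at most $\ell^*$ and the pending transactions have load at most $DW$.
\end{lemma}

\begin{proof}
Put $\sigma=n(m+1)\le nJ$.
The assumption and the choice of $D$ give
\begin{equation}
\label{eq:slack}
\rho L+\sigma\le(1-\eps)D+4nJ\le(1-\eps/2)D.
\end{equation}
We use induction on epochs.
Suppose that all counters are at most $\ell^*$ at the start of epoch $j$, as is the case for $j=1$.
There are at most $n^2$ counters and they never decrease, so at most $B$ earlier epochs were bad.

Fix a resource $u$.
Among the transactions using $u$, let $y_i$ be the number pending at the start of epoch $i$, and let $a_i$ be the number generated during that epoch.
For $i<j$, at least $y_i-Z$ of them are ready, and every processor uses a fraction $\theta\ge1/W$.
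By Lemma~\ref{lem:round}, at least $(y_i-Z)/W-\sigma$ of them are offered.
Set $\beta_i=1$ if epoch $i$ is bad, and $\beta_i=1-1/W$ otherwise.
In both cases,
\[
y_{i+1}-Z\le\beta_i(y_i-Z)+\sigma+a_i.
\]
Since $y_1=0$, iterating gives
\[
y_j\le Z+\sum_{i<j}\omega_i(\sigma+a_i),\qquad\text{where }\omega_i=\prod_{i<i'<j}\beta_{i'}.
\]

Each $\omega_i$ is a power of $1-1/W$.
As $i$ decreases from $j-1$, the exponent starts at $0$ and increases by one at each step, except for at most $B$ steps at which it stays the same.
Therefore $\sum_{i<j}\omega_i\le W+B$.

For $j>1$, the sequence $(\omega_i)_{i<j}$ is nonnegative and nondecreasing, and its last term is $1$.
It is thus a convex combination of indicator vectors of final segments of $\{1,\dots,j-1\}$.
Applying the adversary's constraint to each of these segments yields
\[
\sum_{i<j}\omega_ia_i\le\rho L\sum_{i<j}\omega_i+b.
\]
Using \eqref{eq:slack} and then \eqref{eq:level}, we conclude that
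\[
y_j\le Z+b+(1-\eps/2)D(W+B)\le DW.
\]

It remains to check the counters at the end of epoch $j$.
A counter could exceed $\ell^*$ only through rule~(b), applied in an overloaded component whose members all have level $\ell^*$.
These members all use $\theta=1/W$.
By Lemma~\ref{lem:round}, their offers have total load at most $DW/W=D$, so such a component is not overloaded.
\end{proof}

\begin{lemma}
\label{lem:bounds}
Suppose that $\rho X\le(1-\eps)D+nJ$, and let $Y=n^4m^2K+n^3b$.
Then \textsc{Paced-Scheduler} keeps $O(nY)$ transactions pending and has latency $O(YL/J)$.
\end{lemma}

\begin{proof}
We first show that $DW=O(Y)$.
Note that $\frac\eps2Dm\ge4Z$ and $Dm=O(Z)$.
If $b\le Z$, then $\ell^*=0$ and $DW=O(Z)$, which is $O(Y)$ by~\eqref{eq:J}.
If $b>Z$, then an integer $\ell$ satisfies the condition defining $\ell^*$ as soon as $2^\ell\ge b/Z$ and $2^\ell\ge4n^2\ell/\eps$.
Hence $2^{\ell^*}=O(b/Z+n^3)$, and $DW=O(b+n^3Z)=O(n^3b)$.

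By Lemma~\ref{lem:invariant}, a processor starts each epoch with at most $DW$ pending transactions.
During the epoch it receives at most $\rho L+b\le2DW$ more, by \eqref{eq:level} and~\eqref{eq:slack}.
This proves the first bound.

Every Phase~3 executes the $J$ oldest transactions of each processor, or all of them if there are fewer.
A transaction that is pending at the start of an epoch is therefore executed within $\lceil DW/J\rceil$ epochs.
Adding the epoch in which it was generated gives the second bound.
\end{proof}

\begin{theorem}
\label{thm:main}
For every fixed $0<\eps<1$ and all $n$, $m$ and $k$, there is a deterministic distributed scheduler that is stable against every adversary of type $(\rho,b)$ with $\rho\le(1-\eps)/\gamma$.
In particular, it is stable whenever
\[
\rho\le(1-\eps)\max\Bigl\{\frac1k,\ \frac1{\lceil\sqrt m\rceil},\ \frac1n\Bigr\}.
\]
It does not depend on $\rho$ or $b$.
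The number of pending transactions is $O(n^5m^2P+n^4b)$, and latency is $O(\gamma(n^5m^2P+n^4b))$.
\end{theorem}

\begin{proof}
We use the following batch procedure with $K=P$.
A summary lists the number of offered transactions of each type, truncated at $D+1$.
This gives (B1).
If the load is at most $D$, then nothing was truncated, and all members of $G$ compute the same schedule from Proposition~\ref{prop:schedule}.
They follow it, pausing in place of transactions that have already been executed.
This gives (B2) with $X=\lfloor\gamma D\rfloor+nP$.

Since $P\le J$ and $\rho\le1$, we have $\rho X\le(1-\eps)D+nJ$.
Moreover, $L/J=O(\gamma n)$.
The bounds now follow from Lemma~\ref{lem:bounds}, and the explicit range of rates from Proposition~\ref{prop:gamma}.
\end{proof}

\section{A Distributed Scheduler with Short Queues}
\label{sec:short}

The factor $P$ in Theorem~\ref{thm:main} arises because a summary lists every type.
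We now give a batch procedure that needs only the number of transactions using each resource.
It resolves conflicts by a fixed pattern of repeated attempts.

Given functions $f_1,\dots,f_t$ on a set of labels and a subset $A$ of the labels, a \emph{clash in $A$} is a pair $(x,i)$ such that $x\in A$ and $f_i(x)=f_i(y)$ for some other $y\in A$.

\begin{lemma}
\label{lem:selector}
Let $N$, $a$ and $d$ be positive integers, and put $\nu=\lceil\log_2(2N)\rceil$, $t=4a\nu$ and $Q=22ad$.
There are functions $f_1,\dots,f_t\colon\{1,\dots,N\}\to\{1,\dots,Q\}$ such that every set $A$ of at most $d$ labels has at most $2\nu|A|$ clashes.
\end{lemma}

\begin{proof}
Choose all values independently and uniformly at random.
Fix a nonempty set $A$ of at most $d$ labels, and expose the $t|A|$ values on $A$ one at a time.
Call a value a \emph{repeat} if the same function has already taken it on $A$.
Whatever was exposed before, this has probability at most $d/Q$.
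So the probability of at least $\nu|A|$ repeats is at most
\[
\binom{t|A|}{\nu|A|}\Bigl(\frac dQ\Bigr)^{\nu|A|}\le\Bigl(\frac{4\mathrm e}{22}\Bigr)^{\nu|A|}\le(2N)^{-|A|}.
\]
The sum over all $A$ is less than $\sum_{j\ge1}2^{-j}=1$.
Finally, the number of clashes is at most twice the number of repeats.
\end{proof}

\begin{lemma}
\label{lem:batch}
There is a batch procedure with $K=m+1$, $X\le nD$ and $X=O(\kappa^2D\log^2(2nD))$.
\end{lemma}

\begin{proof}
A summary gives the size of the offer and the number of offered transactions accessing each object, all truncated at $D+1$.
This gives (B1).

Suppose that the load is at most $D$.
Each processor numbers its offered transactions, so that all offered transactions have distinct labels in a fixed set of size $N=nD$.
Giving each label its own round executes all of them in $nD$ rounds.
We describe a second method, and use whichever of the two is shorter.

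Put $p=\min\{k,m^{1/3}\}$.
Call a transaction \emph{light} if its weight is at most $p$, and \emph{heavy} otherwise.
The light transactions are executed first.
Each uses at most $a=\lfloor p\rfloor+1$ resources.
All processors take the lexicographically first functions satisfying Lemma~\ref{lem:selector} for this $a$ and $d=D$.
A \emph{sweep} has one round for each pair $(i,c)$ with $1\le i\le t$ and $1\le c\le Q$.
In that round, each processor invokes one of its pending offered light transactions whose label $x$ satisfies $f_i(x)=c$, if it has any.

Let $A$ be the set of offered light transactions pending at the start of a sweep, identified with their labels.
Suppose that $x\in A$ survives the sweep.
For each $i$, in round $(i,f_i(x))$, either its processor invoked another transaction or $x$ aborted.
In both cases, $(x,i)$ is a clash in $A_u$ for some resource $u$.
Since $|A_u|\le D$, the number of survivors is at most
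\[
\frac1t\sum_u2\nu|A_u|\le\frac{2\nu a|A|}{t}=\frac{|A|}2.
\]
After $\nu$ sweeps none is left.
These sweeps take $\nu tQ=88a^2D\nu^2$ rounds.

Heavy transactions exist only if $p=m^{1/3}$.
The offers have total weight at most $mD$, so there are at most $d=\lfloor m^{2/3}D\rfloor$ heavy transactions.
Run sweeps for them with this $d$ and $a=1$.
A survivor now yields $t$ clashes in the set $A$ of all pending offered heavy transactions, and $|A|\le d$.
Again every sweep halves their number, and $88d\nu^2\le88p^2D\nu^2$ rounds suffice.

The second method thus takes $O(p^2D\nu^2)$ rounds.
The claim follows because $\kappa^2=\min\{p^2,n\}$.
\end{proof}

\begin{theorem}
\label{thm:short}
There is an absolute constant $c>0$ such that, for all $n$, $m$ and $k$, some deterministic distributed scheduler is stable against every adversary of type $(\rho,b)$ with
\[
\rho\le\frac{c}{\min\{k^2,m^{2/3},n\}\,\log^2(2nm)}.
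\]
It does not depend on $\rho$ or $b$.
The number of pending transactions is $O(n^5m^3+n^4b)$, and latency is $O(n^6m^3+n^5b)$.
\end{theorem}

\begin{proof}
Run \textsc{Paced-Scheduler} with $\eps=1/2$ and the batch procedure of Lemma~\ref{lem:batch}.
By~\eqref{eq:J}, we have $D=16nJ=O(n^4m^2)$, so $\log(2nD)=O(\log(2nm))$.
If $c$ is small enough, then $\rho X\le D/2$.
Lemma~\ref{lem:bounds} applies with $Y=O(n^4m^3+n^3b)$ and $L/J=O(n^2)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABK24}
R.~Adhikari, C.~Busch, and D.~R. Kowalski.
Stable blockchain sharding under adversarial transaction generation.
arXiv:2404.04438, 2024.

\bibitem{ABK25}
R.~Adhikari, C.~Busch, and D.~R. Kowalski.
Near-optimal stability for distributed transaction processing in blockchain sharding.
arXiv:2509.02421, 2025.

\bibitem{Andrews}
M.~Andrews, B.~Awerbuch, A.~Fern\'andez, T.~Leighton, Z.~Liu, and J.~Kleinberg.
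Universal-stability results and performance bounds for greedy contention-resolution protocols.
\emph{Journal of the ACM}, 48(1), 2001.

\bibitem{BF}
J.~Beck and T.~Fiala.
``Integer-making'' theorems.
\emph{Discrete Applied Mathematics}, 3(1), 1981.

\bibitem{Borodin}
A.~Borodin, J.~Kleinberg, P.~Raghavan, M.~Sudan, and D.~P. Williamson.
Adversarial queuing theory.
\emph{Journal of the ACM}, 48(1), 2001.

\bibitem{BCKP}
C.~Busch, B.~S. Chlebus, D.~R. Kowalski, and P.~Poudel.
Stable scheduling in transactional memory.
arXiv:2208.07359, 2022.

\bibitem{CL}
Y.~H. Chan and L.~C. Lau.
On linear and semidefinite programming relaxations for hypergraph matching.
\emph{Mathematical Programming}, 135, 2012.

\bibitem{CKR}
B.~S. Chlebus, D.~R. Kowalski, and M.~A. Rokicki.
Maximum throughput of multiple access channels in adversarial environments.
\emph{Distributed Computing}, 22(2), 2009.

\bibitem{FKS}
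Z.~F\"uredi, J.~Kahn, and P.~D. Seymour.
On the fractional matching polytope of a hypergraph.
\emph{Combinatorica}, 13(2), 1993.

\bibitem{GPW}
M.~G\"o\"os, T.~Pitassi, and T.~Watson.
Query-to-communication lifting for BPP.
In \emph{Proceedings of FOCS}, 2017.

\bibitem{HKT}
M.~M. Halld\'orsson, J.~Kratochv\'{\i}l, and J.~A. Telle.
Independent sets with domination constraints.
\emph{Discrete Applied Mathematics}, 99, 2000.

\bibitem{Kess}
T.~Kesselheim.
Dynamic packet scheduling in wireless networks.
arXiv:1203.1226, 2012.

\bibitem{KG}
J.~Koml\'os and A.~G. Greenberg.
An asymptotically fast nonadaptive algorithm for conflict resolution in multiple-access channels.
\emph{IEEE Transactions on Information Theory}, 31(2), 1985.

\bibitem{KN}
E.~Kushilevitz and N.~Nisan.
\emph{Communication Complexity}.
Cambridge University Press, 1997.

\bibitem{PP}
O.~Parekh and D.~Pritchard.
Generalized hypergraph matching via iterated packing and local ratio.
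arXiv:1604.00322, 2016.

\bibitem{STT}
D.~Shah, D.~N.~C. Tse, and J.~N. Tsitsiklis.
Hardness of low delay network scheduling.
\emph{IEEE Transactions on Information Theory}, 57(12), 2011.

\bibitem{TE}
L.~Tassiulas and A.~Ephremides.
Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks.
\emph{IEEE Transactions on Automatic Control}, 37(12), 1992.

\end{thebibliography}

\end{document}
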